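\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{algo}{Algorithm}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pq}{\mathbb{P}}
\newcommand{\Eq}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\op}{o_{\bP}}
\newcommand{\Op}{O_{\bP}}

\begin{document}

\title{Testing for Single-Population Ancestry with Many Reference Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the supervised Admixture Model, an individual has predominant ancestry if one of $K$ reference populations contributes more than a fraction $\eps>1/2$ of its genome. Existing tests of this statement keep $K$ fixed, and with $M$ bi-allelic markers the admixture vector is not identifiable once $K>M+1$. We ask how many reference populations a marker set can support.

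For panels of Balding--Nichols type with differentiation $F$ and $\log K=o(M)$, we determine the smallest leading component that a level-$\alpha$ test can detect. Under weak differentiation, it tends to $\eps$ if and only if $\log K\le(\eps^2+o(1))MF$. Below this capacity, its excess over $\eps$ is the sum of two terms, both found with sharp constants. One is due to genotype noise and changes by less than a factor $\sqrt2$ over all $K$. The other arises because many small contributions can imitate the leading population, and it does not depend on $F$.

Above the capacity, diploidy produces a plateau. If $F\sqrt M\to\infty$, every leading component above $\sqrt{\eps^2+(1-\eps)^2}$ remains detectable, even when the predominant population cannot be identified, and this value is sharp. The bounds are attained by tests that hold their level in finite samples, for every panel, on the closed simplex.
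\end{abstract}

\section{Introduction}

The genetic ancestry of an individual is usually reported relative to a panel of reference populations. In the Admixture Model (Pritchard et al., 2000; Alexander et al., 2009), each allele is drawn from population $k$ with probability $q_k$. Dette, Heinzel, Lange and Pfaffelhuber (2026) call the ancestry \emph{predominant} if $d_\infty(q)=\max_kq_k$ exceeds a threshold $\eps>1/2$. They construct a constrained bootstrap test of this statement and prove its pointwise asymptotic validity for a fixed number $K$ of populations and an interior admixture vector. Their simulations suggest that the number $M$ of markers must grow like $1/F_{ST}$, and that it roughly doubles when $K$ rises from two to five.

This raises the question of what happens when more and more populations are added. Reference databases grow while marker sets stay the same: the $55$ markers of Kidd et al.\ (2014) have been typed in more than a hundred populations (Pakstis et al., 2017). For $K>M+1$ the Fisher information is singular and $q$ is not identifiable. Deciding predominance, however, asks for much less than estimating $q$.

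We measure the difficulty of the problem by the \emph{detection limit} $\tau^*$. This is the smallest leading component at which some level-$\alpha$ test has power $1-\beta$, whatever the remaining ancestry is. Let $F=F_{ST}$, and let $\kappa=u_{1-\alpha}+u_{1-\beta}$ be the usual sum of normal quantiles. Suppose that $\log K=o(M)$ and $\log K/(MF)\to s^2$. We prove that if $s<\eps$, and if $F\to0$ or $K/M\to\infty$, then
\begin{equation}\label{eq:intro1}
\tau^*-\eps\;\sim\;\kappa\sqrt{\frac{1-1/K}{2MF}}+2(1-\eps)\sqrt{\frac{2\log_+(K/M)}{M}} .
\end{equation}
For every $s\in[0,\infty]$, if $F\sqrt M\to h\in[0,\infty]$, we prove that
\begin{equation}\label{eq:intro2}
\tau^*\;\longrightarrow\;\max\Big\{\eps,\ \min\Big\{1,\ s,\ \sqrt{\eps^2+(1-\eps)^2+\kappa/h}\Big\}\Big\}.
\end{equation}
Each term has its own cause. The first term in \eqref{eq:intro1} is genotype noise, and the second is an exact confounding of null and alternative. The value $s$ is the price of finding the leading population among $K$ candidates. The last term in \eqref{eq:intro2} comes from homozygosity, which reveals $\sum_kq_k^2$ without any search.

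Earlier work on the precision of ancestry estimates relies on the Fisher information at fixed $K$ (Rosenberg et al., 2003; Pfaff et al., 2004; Pfaffelhuber and Rohde, 2022; Heinzel, 2025). The dependence of heterozygosity on admixture is classical, see Boca et al.\ (2020). For softmax mixtures, Bing et al.\ (2026) screen for near-purity through a second moment of the mixing measure. Our homozygosity test has the same spirit. What we add is the exact range in which such a statistic is optimal.

The closest statistical results concern regression. Linear statistics that balance worst-case bias against variance go back to Donoho (1994), and Goldenshluger et al.\ (2015) show that affine tests between two convex hypotheses are nearly optimal. For one coefficient with $k$ controls of bounded $\ell_1$-norm and $n$ observations, Armstrong et al.\ (2020) obtain rates of the form $n^{-1/2}+\sqrt{\log k/n}$. Formula \eqref{eq:intro1} identifies the logarithm and both constants, for binomial data and an unknown leading coordinate. A competition between maximum and quadratic statistics is known from sparse regression (Ingster et al., 2010; Arias-Castro et al., 2011), and Mukherjee et al.\ (2015) show that replication matters for binary responses. These three papers test a point null, whereas our null hypothesis contains signals of the same order as the alternative. We are not aware of an earlier detection limit for predominance with growing $K$.

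Section~\ref{sec:model} describes the model. Section~\ref{sec:test} defines the detection limit, presents the tests and proves \eqref{eq:intro1} and \eqref{eq:intro2}. Section~\ref{sec:emp} compares the formulas with published simulations, and Section~\ref{sec:disc} discusses their scope.

\section{The Admixture Model}\label{sec:model}

We consider $M$ bi-allelic markers and $K\ge2$ reference populations. The frequency of the first allele at marker $m$ in population $k$ is $p_{km}$, and we call $p=(p_{km})$ the panel. The admixture vector $q$ ranges over the closed simplex $\mathbb S^K$, whose vertices are $e_1,\dots,e_K$. We write $v(x)=x(1-x)$ and $x_m(q)=\sum_kq_kp_{km}$.

\begin{definition}[Admixture Model]
Given $p$ and $q$, the alleles $Y_{m1},Y_{m2}$, $m=1,\dots,M$, are independent Bernoulli variables with mean $x_m(q)$. We observe $p$ and the genotypes $X_m=Y_{m1}+Y_{m2}$. Their law is denoted by $\Pq_q$, with expectation $\Eq_q$.
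\end{definition}

For the asymptotic theory, the populations diverge independently from a common ancestor.
\begin{itemize}
\item[$(B1)$] The $p_{km}$ are independent, and their law does not depend on $k$. They have mean $\pi_m\in[\eps_p,1-\eps_p]$ and variance $Fv_m$, where $v_m=v(\pi_m)$ and $\eps_p>0$ is fixed.
\end{itemize}
We use $\bP$ and $\bE$ for the law of the panel. The panel is drawn once, and level and power are always conditional on it. Put $z_{km}=(p_{km}-\pi_m)/\sqrt{Fv_m}$, and let $Z$ be the $M\times K$ matrix with columns $z_k=(z_{km})_m$. Then
\begin{equation}\label{eq:lin}
x_m(q)=\pi_m+\sqrt{Fv_m}\,(Zq)_m .
\end{equation}

\section{Testing with Many Reference Populations}\label{sec:test}

\subsection{The Hypothesis Test}

Fix $\eps\in(1/2,1)$ and $\alpha,\beta\in(0,1/2)$. The hypotheses of Dette et al.\ (2026) are
\[
H_0:\ d_\infty(q)\le\eps\qquad\text{vs.}\qquad H_1:\ d_\infty(q)>\eps .
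\]
A test $\varphi$, possibly randomized, has level $\alpha$ if $\Eq_q\varphi\le\alpha$ for every $q\in\mathbb S^K$ satisfying $H_0$.

\begin{definition}[Detection limit]
The detection limit $\tau^*=\tau^*(p)$ is the infimum of all $\tau\in(\eps,1]$ for which some level-$\alpha$ test has $\Eq_q\varphi\ge1-\beta$ whenever $d_\infty(q)\ge\tau$. If there is no such $\tau$, we set $\tau^*=1$.
\end{definition}

Let $\Phi$ be the standard normal distribution function, $u_{1-\alpha}=\Phi^{-1}(1-\alpha)$ and $\kappa=u_{1-\alpha}+u_{1-\beta}$. We abbreviate
\[
\sigma^2=\frac{1-1/K}{2MF},\qquad \lambda=\max\Big\{\log\frac KM,0\Big\},\qquad \rho^2=\frac{2\lambda}{M},\qquad s_M^2=\frac{\log K}{MF}.
\]

\subsection{The Algorithm}

\begin{algo}[Maximum Test for Predominant Ancestry]\label{alg}
Fix $\gamma\in(0,\alpha)$.
\begin{enumerate}
\item Before looking at $X$, choose affine functions $T_1,\dots,T_K$ of $X$ with
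\[
\Eq_{e_k}T_k=1\qquad\text{and}\qquad b:=\max_{j\ne k}|\Eq_{e_j}T_k|\le1 .
\]
\item For $\delta\in(0,1)$, let $r(\delta)$ be the smallest $r\ge0$ such that $\Pq_q(\pm(T_k-\Eq_qT_k)>r)\le\delta$ for all $q$, all $k$ and both signs.
\item Compute
\[
\xi_1=\eps+(1-\eps)b+r(\alpha-\gamma),\qquad
\xi_2=b+\max_{2\le j\le K}\Big\{\frac1j+r\Big(\frac{\gamma}{j\log K}\Big)\Big\}.
\]
\item Reject $H_0$ if $\max_kT_k>\xi:=\max\{\xi_1,\xi_2\}$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop}
For every panel, Algorithm~\ref{alg} has level $\alpha$, and
\begin{equation}\label{eq:upper}
\tau^*\le\xi+(1-\eps)b+r(\beta).
\end{equation}
\end{proposition}

\begin{proof}
Since $\Eq_qT_k$ is affine in $q$, we have $|\Eq_qT_k-q_k|\le(1-q_k)b$. Let $q$ satisfy $H_0$, and relabel so that $q_1\ge q_2\ge\cdots$. Then $\Eq_qT_1\le\eps+(1-\eps)b$ because $b\le1$, and $\Eq_qT_j\le1/j+b$ because $q_j\le1/j$. The rejection probability is therefore at most $\alpha-\gamma+\sum_{j=2}^K\gamma/(j\log K)\le\alpha$. If $q_k$ exceeds the right side of \eqref{eq:upper}, then $\Eq_qT_k>\xi+r(\beta)$, and so $\Pq_q(T_k\le\xi)\le\beta$.
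\end{proof}

The proposition remains true if $r$ is replaced by any upper bound. Our second procedure does not look for the leading population. Put
\[
\psi_m=\frac{(Y_{m1}-\pi_m)(Y_{m2}-\pi_m)}{v_m},\qquad H=\frac1{MF}\sum_{m=1}^M\psi_m .
\]
Each $\psi_m$ is a function of $X_m$. The \emph{homozygosity test} rejects if $H$ exceeds the supremum of its $(1-\alpha)$-quantiles over $H_0$. It has level $\alpha$ by construction.

\begin{remark}[The use of $\pi_m$ and $F$]
Both $H$ and our choice of the $T_k$ involve $\pi_m$ and $F$. This is legitimate for bounding $\tau^*(p)$, which is an infimum over all tests. Minimizing the right side of \eqref{eq:upper} over $T_1,\dots,T_K$ gives a version of Algorithm~\ref{alg} that uses only $p$ and has the same bound on its detection limit.
\end{remark}

\subsection{Theoretical Results}

We let $M\to\infty$. The number $K$, the value $F$ and the laws in $(B1)$ may depend on $M$. We add two assumptions.
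\begin{itemize}
\item[$(B2)$] There is a constant $C_0$ with $\bE e^{yz_{km}}\le e^{C_0y^2}$ for all real $y$. Moreover, $\bE\,v(p_{km})^{-4}\le C_0$ whenever $F\le1/C_0$.
\item[$(B3)$] $MF\to\infty$ and $\log K=o(M)$.
\end{itemize}

\begin{remark}[Discussion of assumptions]
In the model of Balding and Nichols (1995), $p_{km}$ has a Beta law with parameters $a=\pi_m(1-F)/F$ and $a'=(1-\pi_m)(1-F)/F$, so $(B1)$ holds. This law is sub-Gaussian with variance proxy at most $1/(4(a+a'+1))=F/4$ (Marchal and Arbel, 2017). For $a\ge8$ we have $\bE p_{km}^{-4}=\prod_{i=1}^4\frac{a+a'-i}{a-i}\le(2/\pi_m)^4$, and similarly for $1-p_{km}$. Hence $(B2)$ holds. This covers all simulation designs with known frequencies in Dette et al.\ (2026). Their uniform and $\beta(0.5,2)$ designs have $F=1/3$ and $F=2/7$.
\end{remark}

We write ``whp'' for ``with $\bP$-probability tending to one''. Constants $c,C>0$ may change from line to line and do not depend on the auxiliary parameter $\eta$ below. The norm $\|\cdot\|$ is Euclidean. Bernstein's inequality and a union bound show that $\max_{j,k}|\langle z_j,z_k\rangle/M-\mathbf 1\{j=k\}|=\op(1)$. By \eqref{eq:lin} it follows that
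\begin{equation}\label{eq:gram}
\sup_q\Big|\frac{\|Zq\|^2}M-\|q\|^2\Big|=\op(1),\qquad
\sup_q\frac1M\sum_m(x_m(q)-\pi_m)^2\le F\quad\text{whp}.
\end{equation}

We begin with four auxiliary results. The first one constructs weights. Taking $z_k/M$ itself would give a bias of order $\sqrt{\log K/M}$. A small correction, similar to those used for debiasing the Lasso (Javanmard and Montanari, 2014), reduces it to $\rho$.

\begin{lemma}\label{lem:weights}
Fix $\eta\in(0,1/10)$. There are constants $L$ and $C_\eta$ such that whp there exist $f_1,\dots,f_K\in\mathbb R^M$ with $\langle f_k,z_k\rangle=1$ and
\begin{gather}
\max_{j\ne k}|\langle f_k,z_j\rangle|\le(1+C\eta)\rho+C_\eta/\sqrt M,\label{eq:bias}\\
\big|M\|f_k\|^2-1\big|\le C\eta,\qquad M\sum_{m:\,|f_{km}|>L/M}f_{km}^2\le C\eta .\label{eq:flat}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Truncation.} Choose $L_1$ with $\bE z_{km}^2\mathbf 1\{|z_{km}|>L_1\}\le\eta$ for all $m$, and put $\tilde z_{km}=z_{km}\mathbf 1\{|z_{km}|\le L_1\}$. By Hoeffding's inequality and $(B3)$, whp
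\[
1-2\eta\le\|\tilde z_k\|^2/M\le1+\eta\qquad\text{for all }k .
\]
The unit vectors $w_k=\tilde z_k/\|\tilde z_k\|$ then satisfy $\|w_k\|_\infty\le2L_1/\sqrt M$.

\emph{Large correlations have little total mass.} Fix $k$ and condition on such a $z_k$. The variables $g_j=\langle w_k,z_j\rangle$, $j\ne k$, are independent, and $\bE e^{cg_j^2}\le2$ by $(B2)$. Put
\[
t_1^2=2(\lambda+A)\frac{1+\eta}{1-\eta},\qquad R_j=(|g_j|-t_1)_+,
\]
where the constant $A$ is chosen below. By $(B2)$, $\log\bE e^{yz_{jm}}\le(1+\eta)y^2/2$ for all $y$ in a neighbourhood of zero that depends only on $\eta$ and $C_0$. Since $t_1\|w_k\|_\infty\to0$, the Chernoff bound gives $\bP(|g_j|>t_1)\le2e^{-t_1^2/(2(1+\eta))}$ for large $M$. H\"older's inequality yields
\[
\bE e^{c\eta R_j^2}\le1+\big(\bE e^{cg_j^2}\big)^\eta\,\bP(|g_j|>t_1)^{1-\eta}\le1+2e^{-\lambda-A}.
\]
As $Ke^{-\lambda}\le M$, we obtain for sufficiently large $A=A(\eta)$ that
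\[
\bP(\|R\|^2>\eta^2M)\le\exp(-c\eta^3M+2Me^{-A})\le e^{-c\eta^3M/2}.
\]
By $(B3)$, whp $\|R\|\le\eta\sqrt M$ holds for all $k$ simultaneously.

\emph{A restricted eigenvalue bound.} The rows of $Z$ are independent, isotropic and uniformly sub-Gaussian. We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1 and Exercise 9.1.8): if $S$ is a subset of the unit ball with Gaussian width $W(S)$, then with probability at least $1-2e^{-y^2}$,
\[
\sup_{a\in S}\big|\|Za\|-\sqrt M\|a\|\big|\le C(W(S)+y).
\]
Take $S=\{\|a\|\le1,\ \|a\|_1\le\sqrt n\}$ with $n=c_1M/(1+\lambda)\to\infty$. The standard width bound for this set gives
\[
W(S)^2\le Cn\log(e+K/n)\le Cc_1\big(2+\log(e+1/c_1)\big)M .
\]
Fix $c_1$ small and let $y$ be a small multiple of $\sqrt M$. Then whp every unit vector $a\in S$ has $\|Za\|\ge\sqrt M/2$. With $C_1=c_1^{-1/2}$, this implies
\begin{equation}\label{eq:RE}
\sqrt M\|a\|\le2\|Za\|+C_1\sqrt{1+\lambda}\,\|a\|_1\qquad\text{for all }a\in\mathbb R^K,
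\end{equation}
because for unit vectors outside $S$ the last term alone is at least $\sqrt M$.

\emph{Duality.} Put $t_2=t_1+C_1\eta\sqrt{1+\lambda}$. For every $a$ with $a_k=0$, \eqref{eq:RE} gives
\[
\langle w_k,Za\rangle=\sum_{j\ne k}a_jg_j\le t_1\|a\|_1+\|R\|\|a\|\le t_2\|a\|_1+2\eta\|Za\| .
\]
So no hyperplane strictly separates the compact convex sets $[-t_2,t_2]^{K-1}$ and $\{(\langle w_k+\Delta,z_j\rangle)_{j\ne k}:\|\Delta\|\le2\eta\}$. Hence they intersect, and there is a $\Delta_k$ with $\|\Delta_k\|\le2\eta$ and $|\langle w_k+\Delta_k,z_j\rangle|\le t_2$ for all $j\ne k$.

Let $N_k=\langle w_k+\Delta_k,z_k\rangle$. Since $\langle w_k,z_k\rangle=\|\tilde z_k\|$ and whp $\max_k\|z_k\|^2\le2M$, we have $|N_k/\sqrt M-1|\le5\eta$. The vectors $f_k=(w_k+\Delta_k)/N_k$ satisfy \eqref{eq:bias} and the first part of \eqref{eq:flat}. Take $L=8L_1$. If $|f_{km}|>L/M$, then $|w_{km}+\Delta_{km}|\ge2|w_{km}|$ and therefore $|w_{km}+\Delta_{km}|\le2|\Delta_{km}|$. This proves the second part.
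\end{proof}

The second result turns these weights into statistics for Algorithm~\ref{alg}.

\begin{lemma}\label{lem:stat}
Let $\omega\to\infty$ with $\omega=o(\sqrt M)$. The statistics $T_k$ can be chosen so that the following holds whp.
\begin{itemize}
\item[(i)] $b\le(1+o(1))\rho+\omega/\sqrt M$, and $r(\delta)\le C\sigma\sqrt{\log(1/\delta)}$ for all $\delta$.
\item[(ii)] If $F\to0$, then $(T_k-\Eq_qT_k)/\sigma$ converges in distribution to $\mathcal N(0,1)$, uniformly in $k$ and $q$. Moreover, for each fixed $A$ and uniformly in $\delta\ge e^{-AMF}$,
\[
r(\delta)\le(1+o(1))\,\sigma\sqrt{2\log(2/\delta)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We use
\[
T_k=1+\sum_m\frac{f_{km}}{\sqrt{Fv_m}}\Big(\frac{X_m}2-p_{km}\Big),\qquad\text{so that}\qquad \Eq_{e_j}T_k=1-\langle f_k,z_k-z_j\rangle .
\]
Fix $\eta$. If $K>1/\eta$, take $f_k$ from Lemma~\ref{lem:weights}. Otherwise take $f_k=(z_k-\bar z)/M$, where $\bar z$ is the mean of the columns of $Z$. In the second case $(z_{km}-\bar z_m)(z_{km}-z_{jm})$ has mean one for $j\ne k$, so $b=\Op(M^{-1/2})$. By the law of large numbers, $M\|f_k\|^2=1-1/K+\op(1)$, and the second part of \eqref{eq:flat} holds whp for large $L$.

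Now let $\eta\to0$ sufficiently slowly. We then have whp the bound on $b$ in (i) and, uniformly in $k$,
\[
M\|f_k\|^2=1-1/K+o(1),\qquad M\sum_{m:\,|f_{km}|>L/M}f_{km}^2=o(1).
\]
Here $L$ grows so slowly that $L=o(\sqrt M)$ and, if $F\to0$, $L^2\sqrt F\to0$.

The variable $T_k-\Eq_qT_k$ is a sum of $2M$ independent centred Bernoulli variables with coefficients $f_{km}/(2\sqrt{Fv_m})$. Hoeffding's inequality completes (i).

For (ii), write $T_k-\Eq_qT_k=U+U'$, where $U$ contains the markers with $|f_{km}|\le L/M$. By Hoeffding's inequality, $\Pq_q(\pm U'>o(\sigma)\sqrt y)\le e^{-y}$ for all $y>0$. Since $|v(x)-v_m|\le|x-\pi_m|$, \eqref{eq:gram} gives
\[
\operatorname{Var}_qU=\frac1{2F}\sum_{m:\,|f_{km}|\le L/M}f_{km}^2\frac{v(x_m(q))}{v_m}
=\sigma^2\big(1+o(1)+O(L^2\sqrt F)\big).
\]
The summands of $U$ are bounded by $B=CL\sigma/\sqrt M=o(\sigma)$, so the Berry--Esseen theorem gives the uniform normal limit. By Bernstein's inequality,
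\[
\Pq_q\big(\pm U>\sqrt{2y\operatorname{Var}_qU}+By\big)\le e^{-y}.
\]
Take $y=\log(2/\delta)=O(MF)$. Then $By=O(L\sqrt F)\,\sigma\sqrt y=o(\sigma\sqrt y)$, and the bound on $r$ follows.
\end{proof}

The third result shows that the bias $\rho$ cannot be avoided: mixtures of other populations reproduce exactly a fraction of almost $\rho$ of a population's deviation from the ancestor. Up to constants, statements of this kind are known for random polytopes (Litvak et al., 2005). The route through half-space depth follows Dyer et al.\ (1992) and Hayakawa et al.\ (2023).

\begin{lemma}\label{lem:hull}
Let $K/M\to\infty$ and $\eta\in(0,1)$. Whp there is an index $k\le K/2$ such that both vectors $\pm(1-\eta)\rho z_k$ lie in the convex hull of $\{z_j:j>K/2\}$. It can be chosen so that $\|z_k\|^2/M=1+\op(1)$ and, if $F\to0$, $\sum_m(z_{km}^8+v(p_{km})^{-4})=\Op(M)$.
\end{lemma}

\begin{proof}
Put $\mu=\log K/M\to0$, and choose $L_0^2=C\log(1/\mu)$ such that $\bP(|z_{jm}|>L_0)\le\mu/4$. Then $\bP(\|z_j\|_\infty\le L_0)\ge(1-\mu/4)^M\ge K^{-1/2}$. Hence whp some index $k\le K/2$ has $\|z_k\|_\infty\le L_0$, and we take the first one. The coordinates of $z_k$ are independent, each conditioned on an event whose probability tends to one. This gives the two moment statements. Furthermore, $z_k$ is independent of $(z_j)_{j>K/2}$.

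Condition on $z_k$ and let $y=\pm(1-\eta)\rho z_k$. We may assume that
\[
\|y\|_\infty\le\sqrt{2\mu}\,L_0\to0,\qquad \|y\|^2=(2+o(1))(1-\eta)^2\lambda .
\]
Let $z$ be a fresh column. Choose $L$ such that $\theta_m=\bE z_m^2\mathbf 1\{|z_m|\le L\}\ge1-\eta/4$ for all $m$. Define
\[
\chi_m=\frac{y_m}{\theta_m}\Big(z_m\mathbf 1\{|z_m|\le L\}-\bE z_m\mathbf 1\{|z_m|\le L\}\Big).
\]
These variables are centred and uniformly $o(1)$. Let $\nu$ have density $e^\Lambda=\prod_m(1+\chi_m)$ with respect to the law of $z$. Under $\nu$ the coordinates are independent, and $z$ has mean $y$. Taylor expansion gives
\[
E_\nu\Lambda=\Big(\frac12+o(1)\Big)\sum_m\bE\chi_m^2\le(1+o(1))\frac{(1-\eta)^2}{(1-\eta/4)^2}\lambda,\qquad \operatorname{Var}_\nu\Lambda\le C\lambda .
\]
Since $\lambda\to\infty$ and $(1-\eta/4)^2>1-\eta$, we get $\nu(\Lambda>(1-\eta)\lambda)\to0$.

Under $\nu$ the coordinates have variance at least $1/2$ and bounded fourth moments. So for every $f\ne0$ the centred variable $V=\langle f,z-y\rangle$ satisfies $E_\nu V^4\le C(E_\nu V^2)^2$. The Cauchy--Schwarz and H\"older inequalities yield
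\[
\nu(V\ge0)\ge\frac{(E_\nu|V|)^2}{4E_\nu V^2}\ge\frac{(E_\nu V^2)^2}{4E_\nu V^4}\ge c .
\]
Changing back to $\bP$, every closed half-space containing $y$ has probability at least $\delta=(c/2)(M/K)^{1-\eta}$.

If $y$ is outside the convex hull, one of these half-spaces contains none of the $n=\lceil K/2\rceil$ columns. Half-spaces in $\mathbb R^M$ have VC dimension $D=M+1$. By the $\eps$-net theorem (Blumer et al., 1989), the probability that $n\ge\max\{8/\delta,D\}$ independent points miss some half-space of mass at least $\delta$ is at most $2(2en/D)^D2^{-\delta n/2}$. This tends to zero, because $\delta n\ge cM(K/M)^\eta$ while $D\log(2en/D)\le CM\log(K/M)$.
\end{proof}

We recall a standard consequence of the Neyman--Pearson lemma (see Lehmann and Romano, 2005, Chapters 12 and 13). Let $P$ and $Q$ be product measures whose factors have likelihood ratios $dQ_i/dP_i=1+\ell_i$. If $\sum_iE_P\ell_i^2\to t^2$ with $t\ge0$ and $\sum_iE_P|\ell_i|^3\to0$, then $\log(dQ/dP)$ is asymptotically $\mathcal N(-t^2/2,t^2)$ under $P$, and
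\begin{equation}\label{eq:NP}
\limsup E_P\varphi\le\alpha\quad\Longrightarrow\quad\limsup E_Q\varphi\le\Phi(t-u_{1-\alpha}).
\end{equation}
When the conditions hold in $\bP$-probability, we apply this along almost surely convergent subsequences. The last auxiliary result verifies the conditions for two admixture vectors.

\begin{lemma}\label{lem:two}
Let $F\to0$ and fix $t\ge0$. Let the index $k$ and the vectors $\zeta\in\mathbb R^M$ and $q^0,q^1\in\mathbb S^K$ depend on the panel. Suppose that $q^0_k=\eps$, $Z(q^1-q^0)=t\sigma\zeta$ and
\[
(1-1/K)\|\zeta\|^2/M=1+\op(1),\qquad \sum_m\big(\zeta_m^8+v(p_{km})^{-4}\big)=\Op(M).
\]
Then every level-$\alpha$ test has $\Eq_{q^1}\varphi\le\Phi(t-u_{1-\alpha})+\op(1)$.
\end{lemma}

\begin{proof}
Since $\eps>1/2$, the vector $q^0$ satisfies $H_0$. We may allow the test to see both alleles. Put $x_m=x_m(q^0)$ and $D_m=v_m/v(x_m)$. Concavity gives $v(x_m)\ge v(p_{km})/2$, and hence $|D_m-1|\le2|x_m-\pi_m|/v(p_{km})$. By the Cauchy--Schwarz inequality and \eqref{eq:gram},
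\[
\frac1M\sum_m\zeta_m^2|D_m-1|=\Op(\sqrt F).
\]
For an allele $Y$ at marker $m$ we have $\ell=t\sigma\sqrt{Fv_m}\,\zeta_m(Y-x_m)/v(x_m)$. Summing over the $2M$ alleles,
\begin{align*}
\sum\Eq_{q^0}\ell^2&=t^2\,\frac{1-1/K}{M}\sum_m\zeta_m^2D_m=t^2+\op(1),\\
\sum\Eq_{q^0}|\ell|^3&\le\frac{Ct^3}{M^{3/2}}\sum_m\frac{|\zeta_m|^3}{v(p_{km})^2}=\op(1).
\end{align*}
Now apply \eqref{eq:NP}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm}
Let $(B1)$--$(B3)$ hold.
\begin{itemize}
\item[(a)] Suppose that $\limsup s_M<\eps$, and that $F\to0$ or $K/M\to\infty$. Then
\[
\tau^*-\eps=(1+\op(1))\big(\kappa\sigma+2(1-\eps)\rho\big).
\]
\item[(b)] Suppose that $s_M\to s\in[0,\infty]$ and $F\sqrt M\to h\in[0,\infty]$. Put $\tau_H=\sqrt{\eps^2+(1-\eps)^2+\kappa/h}$, with $\kappa/0=\infty$ and $\kappa/\infty=0$. Then
\[
\tau^*=\max\{\eps,\min\{1,s,\tau_H\}\}+\op(1).
\]
\item[(c)] Suppose that $\limsup s_M<\eps$, $F\to0$ and $F\lambda\to0$, and fix $t>0$. Algorithm~\ref{alg}, with the statistics of Lemma~\ref{lem:stat}, has power at least $\Phi(t-u_{1-\alpha})-\op(1)$, uniformly over all $q$ with $d_\infty(q)=\eps+t\sigma$. No level-$\alpha$ test has power above $\Phi(t-u_{1-\alpha})+\op(1)$ at any $q$ with $q_1=\eps+t\sigma$.
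\end{itemize}
\end{theorem}

In particular, in (b) we have $\tau^*\to\eps$ if and only if $s\le\eps$. Part (c) says that in the noise-dominated range the algorithm is asymptotically uniformly most powerful, including at the boundary of the simplex. By symmetry, population $1$ can be replaced there by any prespecified population.

\begin{proof}[Proof of Theorem~\ref{thm}]
We pass to subsequences along which $s_M\to s$, $F$ tends to zero or is bounded below, and $K/M$ tends to infinity or is bounded. By $(B3)$, $s>0$ implies $F\to0$. We take $\gamma=\alpha/(2+MF)$ and the statistics of Lemma~\ref{lem:stat}. In (a) and (c) we have $\sqrt M(\sigma+\rho)\to\infty$, and we choose $\omega$ with $\omega/\sqrt M=o(\sigma+\rho)$. The proof consists of five claims.

\begin{claim}\label{c1}
If $s<\infty$, then $\xi_1=\eps+\op(1)$ and $\xi_2\le\max\{1/2,s\}+\op(1)$.
\end{claim}

\noindent\emph{Proof of Claim 1.}
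The first statement follows from Lemma~\ref{lem:stat}(i). For the second, put $\delta_j=\gamma/(j\log K)$. Since $\log K=O(MF)$, we have $\log(2/\delta_j)\le\log j+o(MF)$ uniformly in $j$. If $s=0$, Lemma~\ref{lem:stat}(i) gives $\max_jr(\delta_j)=\op(1)$. If $s>0$, part (ii) of that lemma gives, uniformly in $j$,
\[
r(\delta_j)\le\sqrt{\log j/(MF)}+\op(1).
\]
For $2\le j\le MF$ this is $\op(1)$, and $1/j\le1/2$. For $j>MF$ it is at most $s+\op(1)$, and $1/j\to0$.\hfill$\triangle$

\begin{claim}\label{c2}
The upper bounds on $\tau^*$ in (a) and (b) hold, as does the first statement of (c).
\end{claim}

\noindent\emph{Proof of Claim 2.}
In (a) and (c), Claim~\ref{c1} shows that whp $\xi=\xi_1$. By \eqref{eq:upper},
\[
\tau^*-\eps\le2(1-\eps)b+r(\alpha-\gamma)+r(\beta).
\]
If $F\to0$, the uniform normal limit gives $r(\alpha-\gamma)=(u_{1-\alpha}+\op(1))\sigma$ and $r(\beta)=(u_{1-\beta}+\op(1))\sigma$. If $F$ is bounded below, then $K/M\to\infty$ and both terms are $\Op(\sigma)=\op(\rho)$. This proves the upper bound in (a). In (c) we have $\rho=o(\sigma)$ and hence $b=\op(\sigma)$. For the leading index $k$ it follows that $\Eq_qT_k-\xi=(t-u_{1-\alpha}+\op(1))\sigma$, and the normal limit gives the stated power.

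In (b), Claim~\ref{c1} and \eqref{eq:upper} give $\tau^*\le\max\{\eps,s\}+\op(1)$. Since $\tau^*\le1$ and $\tau_H>\eps$, it remains to show $\tau^*\le\tau_H+\op(1)$ when $s>0$ and $h>0$. In this case $F\to0$, and we use the homozygosity test. By \eqref{eq:lin} and \eqref{eq:gram}, uniformly in $q$,
\[
\Eq_qH=\|Zq\|^2/M=\|q\|^2+\op(1).
\]
The $\psi_m$ are bounded and independent, with $\operatorname{Var}_q\psi_m=1+O(|x_m(q)-\pi_m|)$. By \eqref{eq:gram} and the Berry--Esseen theorem, $F\sqrt M(H-\Eq_qH)$ is asymptotically standard normal, uniformly in $q$.

Under $H_0$ we have $\|q\|^2\le\eps^2+(1-\eps)^2$. Indeed, with $d=d_\infty(q)$, we have $\|q\|^2\le d^2+(1-d)^2$ if $d\ge1/2$, and $\|q\|^2\le d$ otherwise. The critical value is thus at most $\eps^2+(1-\eps)^2+u_{1-\alpha}/h+\op(1)$. If $d_\infty(q)\ge\tau$ for a fixed $\tau>\tau_H$, then $\|q\|^2\ge\tau^2$ exceeds the limit of this bound by more than $u_{1-\beta}/h$. Hence whp the power is at least $1-\beta$ at all such $q$.\hfill$\triangle$

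\begin{claim}\label{c3}
The second statement of (c) and the lower bound in (a) hold.
\end{claim}

\noindent\emph{Proof of Claim 3.}
Let $F\to0$ and $q_1=\eps+t\sigma$. Put $q^1=q$, and spread the excess evenly over the other populations:
\[
q^0=q-t\sigma\Big(e_1-\frac1{K-1}\sum_{j\ge2}e_j\Big),\qquad \zeta=z_1-\frac1{K-1}\sum_{j\ge2}z_j .
\]
Then $q^0\in\mathbb S^K$. The $\zeta_m$ are independent and uniformly sub-Gaussian with variance $K/(K-1)$. Lemma~\ref{lem:two} applies with $k=1$. The error terms in its proof do not depend on $q$, so (c) follows. For $t<\kappa$ we have $\Phi(t-u_{1-\alpha})<1-\beta$, and therefore $\tau^*\ge\eps+t\sigma$ whp. If $K/M$ is bounded, then $\rho=o(\sigma)$ and this proves (a).

Now let $K/M\to\infty$, fix $\eta\in(0,1)$ and put $\rho'=(1-\eta)\rho$. Lemma~\ref{lem:hull} provides an index $k$ and vectors $a^\pm\in\mathbb S^K$ with $a_k^\pm=0$ and $Za^\pm=\pm\rho'z_k$. For $0\le t<\kappa$ define
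\[
\tau=\eps+\frac{t\sigma+2(1-\eps)\rho'}{1+\rho'},\qquad q^0=\eps e_k+(1-\eps)a^+,\qquad q^1=\tau e_k+(1-\tau)a^- .
\]
Then
\[
Z(q^1-q^0)=\big(\tau-\eps-(2-\eps-\tau)\rho'\big)z_k=t\sigma z_k .
\]
If $F\to0$, Lemma~\ref{lem:two} with $\zeta=z_k$ shows that whp no level-$\alpha$ test has power $1-\beta$ at $q^1$. If $F$ is bounded below, then $\sigma=o(\rho)$ and we take $t=0$. In this case $\Pq_{q^0}=\Pq_{q^1}$, so the power is at most $\alpha<1-\beta$. In both cases $\tau^*\ge\tau$ whp. Letting $\eta\downarrow0$, and $t\uparrow\kappa$ in the first case, completes (a).\hfill$\triangle$

\medskip
It remains to prove the lower bound in (b), for which we may assume $s>\eps$. Then $F\to0$. Let $n=\lfloor K/3\rfloor$, and let $\bar e$ be the uniform vector on $\{2n+1,\dots,3n\}$. For $a=(a_1,a_2)\in[0,1]^2$ with $a_0:=1-a_1-a_2\ge0$, put
\[
q^{a,i}=a_1e_i+a_2e_{n+i}+a_0\bar e,\qquad i=1,\dots,n .
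\]
Let $Q_0=\bigotimes_m\mathrm{Bin}(2,\pi_m)$. For $y\in[0,1]$, let $Q_y$ have density $\prod_m(1+Fy\psi_m)$ with respect to $Q_0$. This is the genotype law of the ancestral population with inbreeding coefficient $Fy$, and it does not depend on the panel. The next claim is a soft-covering statement in the sense of Han and Verd\'u (1993).

\begin{claim}\label{c4}
For fixed $a$ with $\|a\|<s$, the total variation distance satisfies
\[
\bE\,\mathrm{TV}\Big(\frac1n\sum_{i=1}^n\Pq_{q^{a,i}},\ Q_{\|a\|^2}\Big)\longrightarrow0 .
\]
\end{claim}

\noindent\emph{Proof of Claim 4.}
Fix $s'\in(\|a\|,s)$, so that $\log n\ge s'^2MF$ for large $M$. Let
\[
P^i=\bigotimes_m\mathrm{Bin}(2,x^i_m),\qquad x_m^i=a_1p_{im}+a_2p_{n+i,m}+a_0\pi_m .
\]
The Bernoulli Kullback--Leibler divergence satisfies $\mathrm{kl}(x'\|x)\le(x'-x)^2/v(x)$, and $v(x^i_m)\ge a_0v_m$ by concavity. Since $x_m(\bar e)$ has mean $\pi_m$ and variance $Fv_m/n$,
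\[
\bE\,\mathrm{KL}(\Pq_{q^{a,i}}\|P^i)\le2MF/n\to0 .
\]
By Pinsker's inequality we may replace $\Pq_{q^{a,i}}$ by $P^i$.

The random measures $P^1,\dots,P^n$ are i.i.d. The density of the $m$-th factor of $P^i$ with respect to $\mathrm{Bin}(2,\pi_m)$ is
\[
\prod_{l=1}^2\Big(1+\frac{(x^i_m-\pi_m)(Y_{ml}-\pi_m)}{v_m}\Big).
\]
As $x_m^i$ has mean $\pi_m$ and variance $F\|a\|^2v_m$, this density has expectation $1+F\|a\|^2\psi_m$. Hence $\bE P^i=Q:=Q_{\|a\|^2}$.

Let $\Lambda=\log(dP^1/dQ)(X)$, and let $\Pr$ be the joint law of the panel and $X\sim P^1$. We split each density $dP^i/dQ$ at the level $e^y$. We bound the average of the lower parts by its variance, and that of the upper parts by its mean. This gives
\begin{equation}\label{eq:soft}
\bE\,\mathrm{TV}\Big(\frac1n\sum_iP^i,Q\Big)\le\frac12\sqrt{\frac{e^y}n}+\Pr(\Lambda>y).
\end{equation}

Under $\Pr$, the variable $\Lambda$ is a sum of independent terms $\log G_m$, where $G_m$ is the likelihood ratio at marker $m$. Because $Q=\bE P^1$, the mean of $\Lambda$ equals $\bE\,\mathrm{KL}(P^1\|Q_0)-\mathrm{KL}(Q\|Q_0)$. For all $x\in[0,1]$ we have
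\[
\mathrm{kl}(x\|\pi_m)\le\frac{(x-\pi_m)^2}{2v_m}+C|x-\pi_m|^3 .
\]
By $(B2)$, the mean of $\Lambda$ is therefore at most $MF(\|a\|^2+C\sqrt F)$. Next, $|G_m-1|\le C(|x_m^1-\pi_m|+F)$, and $g\log^2g\le(g-1)^2$ for all $g\ge0$. The second moment of $\log G_m$ is thus at most $\bE E_Q(G_m-1)^2\le CF$, and the variance of $\Lambda$ is at most $CMF$. Choose $y=(\|a\|^2+s'^2)MF/2$. Since $MF\to\infty$, both terms in \eqref{eq:soft} tend to zero, the second by Chebyshev's inequality.\hfill$\triangle$

\begin{claim}\label{c5}
If $\eps<\tau<\min\{1,s,\tau_H\}$, then $\tau^*\ge\tau$ whp.
\end{claim}

\noindent\emph{Proof of Claim 5.}
Take
\[
a^1=(\tau,0),\qquad a^0=\big(\eps,\ \min\{1-\eps,\sqrt{\tau^2-\eps^2}\}\big).
\]
All vectors $q^{a^0,i}$ satisfy $H_0$, and $d_\infty(q^{a^1,i})\ge\tau$. Put $y_1=\|a^1\|^2=\tau^2$ and $y_0=\|a^0\|^2=\min\{\tau^2,\eps^2+(1-\eps)^2\}$. Both are below $s^2$. By Claim~\ref{c4}, a level-$\alpha$ test with power at least $1-\beta$ on $\{d_\infty\ge\tau\}$ would satisfy
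\begin{equation}\label{eq:contra}
E_{Q_{y_0}}\varphi\le\alpha+\op(1),\qquad E_{Q_{y_1}}\varphi\ge1-\beta-\op(1),
\end{equation}
with error terms that do not depend on $\varphi$.

If $y_0=y_1$, this is whp impossible, because $\alpha<1-\beta$. If $y_0<y_1$, then $\tau<\tau_H$ implies $h<\infty$ and $t:=h(y_1-y_0)<\kappa$. The likelihood ratio of $Q_{y_1}$ to $Q_{y_0}$ at marker $m$ is $1+\ell_m$, where
\[
\ell_m=\frac{F(y_1-y_0)\psi_m}{1+Fy_0\psi_m}.
\]
The $\psi_m$ are bounded, and $E_{Q_0}\psi_m^2=1$. Under $Q_{y_0}$ we therefore have $\sum_mE\ell_m^2\to t^2$ and $\sum_mE|\ell_m|^3\le CMF^3\to0$. By \eqref{eq:NP}, the limiting power is at most $\Phi(t-u_{1-\alpha})<1-\beta$. So \eqref{eq:contra} is whp impossible in this case as well.\hfill$\triangle$

\medskip
Claims~\ref{c2}, \ref{c3} and \ref{c5} together prove the theorem.
\end{proof}

\begin{remark}[Predominance without a source]
Let $\tau_H<\tau<\min\{1,s\}$. The homozygosity test then detects predominance at all vectors $q^{(\tau,0),i}$. Split $\{1,\dots,n\}$ into a fixed number $J$ of blocks of nearly equal size. The proof of Claim~\ref{c4} applies to each block and gives the same law $Q_{\tau^2}$. So if $i$ is uniformly distributed, no procedure finds its block with probability above $1/J+\op(1)$. As $J$ is arbitrary, the probability of naming the predominant population tends to zero. The plateau needs two alleles per marker: with a single allele, the mean measure $\bE P^i$ would not depend on $a$.
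\end{remark}

\section{Comparison with Published Simulations}\label{sec:emp}

Dette et al.\ (2026, Section 4.2) report the power of their bootstrap test under the Balding--Nichols model for $K=2$, $M=5000$, $\alpha=0.05$ and $d_\infty=\eps+0.1$. The table compares their values, each based on $100$ runs, with the asymptotic optimum from Theorem~\ref{thm}(c). The differences are compatible with Monte Carlo error. We have not run new simulations.

\begin{center}
\begin{tabular}{l|ccc}
\hline
$F_{ST}$ & $0.1$ & $0.05$ & $0.025$\\
\hline
Reported power & $1.00$ & $0.94$ & $0.78$\\
$\Phi(0.1/\sigma-u_{0.95})$ & $1.00$ & $0.94$ & $0.72$\\
\hline
\end{tabular}
\end{center}

In the range of part (c), detecting a small excess $\delta$ over the threshold takes
\[
M\sim\frac{\kappa^2(1-1/K)}{2F\delta^2}
\]
markers. This confirms the observed proportionality to $1/F$. Passing from two to five populations costs a factor $8/5$. The cost does not keep accumulating: throughout this range, which includes panels with far more populations than markers, the factor stays below two.

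The second term in \eqref{eq:intro1} overtakes the first only when $F\log(K/M)$ exceeds about $\kappa^2/(16(1-\eps)^2)$. For $\eps=3/4$, $\alpha=0.05$ and $\beta=0.2$, this value is about $6.2$. Panels of realistic size are therefore on the noise-dominated side. For $\eps=3/4$ and $F\sqrt M\to\infty$, the plateau in \eqref{eq:intro2} lies at $\sqrt{10}/4\approx0.79$.

\section{Discussion}\label{sec:disc}

Predominance can be tested long after the admixture vector has ceased to be identifiable. Under weak differentiation, $M$ markers support about $\exp(\eps^2MF)$ reference populations. Beyond that number a gap opens above the threshold, and homozygosity limits its width when $F\sqrt M$ is large.

Proposition~\ref{prop} holds for every panel, but the sharp constants rely on the independent divergence in $(B1)$. Closely related or admixed reference populations will change them. Two ranges also remain open under $(B1)$. For fixed $F$ and $K=O(M)$, we show that $\tau^*\to\eps$ but do not determine the constant in the rate. We do not treat $\log K$ of order $M$.

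Finally, we have assumed known allele frequencies, unlinked markers and independent alleles within a marker. The last assumption matters most for the homozygosity test. The laws $Q_y$ show that inbreeding produces the same signal, so in applications it would have to be excluded or bounded by other means.

\end{document}
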